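\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}

\numberwithin{equation}{section}

\newcommand{\BM}{\mathrm{BM}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sh}{sh}

\title[Spectral gap and concentration limits]
{Spectral gap and concentration limits under curved Brunn--Minkowski inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider metric measure spaces satisfying the exact Brunn--Minkowski inequality of dimension $n$ and of Ricci curvature $\ge n-1$. We prove that the infima of their spectral gaps, Cheeger constants, and log-Sobolev constants lie between two positive constants independent of $n$. Thus the inequality implies neither the Lichnerowicz nor the L\'evy--Gromov inequality, even up to a constant factor. We also prove that the limits of these spaces in Gromov's concentration topology, after scaling by $\sqrt{n-1}$, are exactly the spaces satisfying Marton's Gaussian concentration inequality. Our examples are compact geodesic spaces in which geodesics branch.
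\end{abstract}

\maketitle

\section{Introduction}

\noindent
By a \textit{metric measure space} $X=(X,d,\mu)$ we mean a complete separable metric space with a fully supported Borel probability measure. We write $A_r$ for the closed $r$-neighborhood of a set $A$, and $sX$ for $(X,sd,\mu)$. The \textit{Cheeger constant}, the \textit{spectral gap}, and the \textit{log-Sobolev constant} of $X$ are
\begin{gather*}
h(X)=\inf_{0<\mu(A)<1}\frac{\mu^+(A)}{\min\{\mu(A),1-\mu(A)\}},\\
\lambda(X)=\inf_f\frac{\int|\nabla f|^2d\mu}{\Var(f)},\qquad
\lambda_{\rm LS}(X)=\inf_f\frac{2\int|\nabla f|^2d\mu}{\Ent(f^2)}.
\end{gather*}
Here $\mu^+(A)=\liminf_{r\to0}(\mu(A_r)-\mu(A))/r$, the function $f$ is Lipschitz and nonconstant, $|\nabla f|$ is its local slope, and $\Ent(g)=\int g\log(g/\int g\,d\mu)\,d\mu$. For $K>0$, we say that $X$ satisfies $\Sep(K)$ if
\[
d(A,B)\le\sqrt{\frac2K}\,\bigg(\sqrt{\log\frac1{\mu(A)}}+\sqrt{\log\frac1{\mu(B)}}\bigg)
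\]
for all Borel sets $A,B$ of positive measure. This is Marton's form of Gaussian concentration \cite{Ma,Le}.

The curvature-dimension condition $\CD(n-1,n)$ implies the Lichnerowicz inequality $\lambda\ge n$ and the bound $\lambda_{\rm LS}\ge n-1$ \cite{LV,LV2}. Cavalletti and Mondino \cite{CM} proved that, in essentially non-branching spaces, it implies the L\'evy--Gromov inequality, and so $h\ge c\sqrt n$. It also implies a Brunn--Minkowski inequality $\BM(n-1,n)$ \cite{St}, which involves only the measures of sets of intermediate points. Watanabe \cite{W} showed that this inequality alone yields Gaussian concentration of the same order as on the sphere $S^n$. In fact, he needed only Bonnefont's approximated version $\epsilon$-$\BM(n-1,n)$ \cite{B}. Both conditions are recalled in Section 2.

This raises the question whether $\BM(n-1,n)$ also yields the isoperimetric and functional inequalities from which concentration is usually derived. There are reasons to expect so. On weighted Riemannian manifolds of nonnegative Bakry--\'Emery curvature, concentration implies isoperimetry with constants independent of the dimension (E.~Milman \cite{Mi}). Magnabosco, Portinale, and Rossi proved that $\BM(K,N)$ is equivalent to $\CD(K,N)$ on weighted Riemannian manifolds \cite{MPR1}, and that a stronger version of it is equivalent to $\CD(K,N)$ in essentially non-branching spaces \cite{MPR2}. For the measure contraction property, the sharp isoperimetric inequality in essentially non-branching spaces was found in \cite{CS}; that property does not give concentration.

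We answer the question in the negative and find the optimal order of all three constants.

\begin{thm}\label{main}
There are universal constants $c,C>0$ such that the following hold for every $n\in(1,\infty)$.
\begin{enumerate}
\item If a metric measure space $X$ satisfies $\BM(n-1,n)$, then $h(X)$, $\lambda(X)$, and $\lambda_{\rm LS}(X)$ are at least $c$.
\item There is a compact geodesic metric measure space $Z_n$ satisfying $\BM(n-1,n)$ for which $h(Z_n)$, $\lambda(Z_n)$, and $\lambda_{\rm LS}(Z_n)$ are at most $C$.
\end{enumerate}
\end{thm}

Part (1) is easy, and uses the curvature only through $\diam X\le\pi$. Part (2) says that the curvature contributes nothing more. Our second theorem shows that, on the scale of concentration, Watanabe's argument captures every constraint that the inequality imposes. We say that a sequence \textit{concentrates} to $X$ if it converges to $X$ in Gromov's observable distance \cite{G,Sh}.

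\begin{thm}\label{limits}
For a metric measure space $X$, the following are equivalent.
\begin{enumerate}
\item $X$ satisfies $\Sep(1)$.
\item There are compact geodesic spaces $Z_n$, $n=2,3,\dots$, satisfying $\BM(n-1,n)$ such that $\sqrt{n-1}\,Z_n$ concentrates to $X$.
\item There are $n_i>1$, $\epsilon_i\ge0$, and spaces $Z_i$ satisfying $\epsilon_i$-$\BM(n_i-1,n_i)$ such that $\sqrt{n_i-1}\,Z_i$ concentrates to $X$.
\end{enumerate}
\end{thm}

In contrast, Funano and Shioya \cite{FS} proved that concentration limits of closed Riemannian manifolds with Ricci curvature $\ge1$ satisfy $\CD(1,\infty)$; in particular, they are connected. Since $\CD(K,\infty)$ implies $\lambda_{\rm LS}\ge K$ \cite{LV}, the two theorems give the following.

\begin{cor}
The spaces in Theorem~\ref{main}\,{\rm(2)} satisfy $\CD(K,\infty)$ for no $K>C$. Moreover, the space of two points of mass $1/2$ at distance $2\sqrt{2\log2}$ is a concentration limit of compact geodesic spaces satisfying $\BM(1,n)$, $n\to\infty$.
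\end{cor}

Both theorems follow from Theorem~\ref{product}. It provides a concentrated space $V$ such that the $l_\infty$-product $X\times V$ satisfies a positively curved Brunn--Minkowski inequality, even when $X$ has very negative curvature. The use of $l_\infty$-geometry for counterexamples is familiar from Rajala's work \cite{R}. The idea that large sets of midpoints produce positive curvature appears in Ollivier--Villani \cite{OV}, and products with L\'evy families were considered by Gromov \cite{G}. Geodesics in our examples branch, and we make no claim that such examples exist among essentially non-branching spaces.

\section{Brunn--Minkowski inequalities}

\noindent
We denote by $\mu$ the probability measure of whichever space is under consideration. Unless stated otherwise, \textit{products carry the $l_\infty$-metric} and the product measure. The letters $c,C$ denote universal positive constants that may change from line to line.

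Given $t\in(0,1)$ and $r\ge0$, let $J_t^r(A,B)$ be the set of points $z$ for which there are $x\in A$ and $y\in B$ with
\[
d(x,z)\le tD,\qquad d(z,y)\le(1-t)D,\qquad D=\max\{r,d(x,y)\}.
\]
Then $I_t(A,B):=J^0_t(A,B)$ is the set of $t$-intermediate points. The set $J^r_t(A,B)$ increases with $r$, and equals $I_t(A,B)$ if $r\le d(A,B)$. If $A,B\subset X\times V$ and $A^x$ denotes the slice of $A$ over $x\in X$, then
\begin{equation}\label{slice}
J_t^r(A,B)^z\supset J_t^{\max\{r,d(x,y)\}}(A^x,B^y)\qquad\text{for }z\in J_t^r(x,y).
\end{equation}
For $a,b\ge0$ and $N>0$ we put
\[
M_N(a,b)=\big((1-t)a^{1/N}+tb^{1/N}\big)^N,\qquad M_\infty(a,b)=a^{1-t}b^t.
\]
These means are nonincreasing in $N$.

\begin{defn}\upshape
Let $K>0$ and $N>1$. A space satisfies $\BM(K,N)$ if
\begin{equation}\label{BM}
\mu(I_t(A,B))\ge M_N\big(e^{\kappa_0}\mu(A),e^{\kappa_1}\mu(B)\big)
\end{equation}
for all nonempty Borel sets $A,B$ and all $t\in(0,1)$. Here, with $\theta=d(A,B)$ and $\omega=\theta\sqrt{K/(N-1)}$,
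\[
e^{\kappa_0}=\Big(\frac{\sin((1-t)\omega)}{(1-t)\sin\omega}\Big)^{N-1},\qquad
e^{\kappa_1}=\Big(\frac{\sin(t\omega)}{t\sin\omega}\Big)^{N-1}.
\]
Both coefficients are $+\infty$ if $\omega\ge\pi$, and $\infty\cdot0=0$. The condition $\epsilon$-$\BM(K,N)$ is obtained by allowing an error $\epsilon$ in the equalities $d(x,z)=td(x,y)$ and $d(z,y)=(1-t)d(x,y)$ that describe $I_t(A,B)$.
\end{defn}

Passing from $X$ to $sX$ replaces $K$ by $K/s^2$. We have $\kappa_1=(N-1)\int_{t\omega}^\omega(1/x-\cot x)\,dx$, and $x/3\le1/x-\cot x=x/3+O(x^3)$. Hence
\begin{equation}\label{kappalow}
\bar\kappa:=(1-t)\kappa_0+t\kappa_1\ge t(1-t)K\theta^2/2,
\end{equation}
and, if $\omega$ is small enough in terms of $\eta\in(0,1)$,
\begin{equation}\label{kappaup}
\kappa_0\le tK\theta^2,\qquad\kappa_1\le K\theta^2,\qquad\bar\kappa\le(1+\eta)t(1-t)K\theta^2/2.
\end{equation}
The next lemma is the argument of \cite{W} with a free parameter $t$; the idea goes back to Maurey \cite{Mau}.

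\begin{lem}\label{easy}
For every $\epsilon\ge0$, the condition $\epsilon$-$\BM(K,N)$ implies $\Sep(K)$.
\end{lem}
\begin{proof}
Let $\mu(A)=e^{-\alpha}$ and $\mu(B)=e^{-\beta}$. The left-hand side of \eqref{BM} is at most $1$, so $M_N\ge M_\infty$ and \eqref{kappalow} give $K\theta^2/2\le\alpha/t+\beta/(1-t)$. Take the infimum over $t$.
\end{proof}

\begin{defn}\upshape
Let $X$ be a compact metric measure space and $L\ge0$. We call $X$ \textit{$(L,N)$-regular} if the following holds for all $t\in(0,1)$, $n\in(0,\infty]$, and bounded Borel $f,g,h\ge0$ with $\int f,\int g>0$: if
\[
h(z)\ge M_n\big(e^{tLd(x,y)^2}f(x),\,e^{Ld(x,y)^2}g(y)\big)
\]
whenever $z\in I_t(x,y)$ and $f(x)g(y)>0$, then $\int h\ge M_{n+N}(\int f,\int g)$.

We call $X$ \textit{$\iota$-expanding} if $\mu(A_r)\ge\mu(A)^{1/(1+\iota r)}$ for all compact $A$ and all $r>0$.
\end{defn}

We use the following standard facts on closed weighted Riemannian manifolds and weighted Euclidean convex bodies. We write $\Ent(\nu)$ for the entropy of a probability measure $\nu$ relative to $\mu$.
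\begin{itemize}
\item[(a)] $\CD(-L,N)$ implies $(L,N)$-regularity. This is the Borell--Brascamp--Lieb inequality \cite{CMS,Ba}, since its two distortion coefficients are at least $e^{-tLd^2}$ and $e^{-Ld^2}$.
\item[(b)] Under $\CD(K,\infty)$, if $h(z)\ge e^{-Kt(1-t)d(x,y)^2/2}f(x)^{1-t}g(y)^t$ for $z\in I_t(x,y)$, then $\int h\ge M_\infty(\int f,\int g)$ \cite{CMS2}. This property passes to $l_2$-products, and implies $\Sep(K)$ if $K>0$.
\item[(c)] Under $\CD(K,\infty)$ with $K>0$, we have $\mu(A_r)\ge\Phi(\Phi^{-1}(\mu(A))+\sqrt Kr)$, where $\Phi$ is the standard normal distribution function \cite{BL}.
\item[(d)] Under $\CD(0,N)$, Wasserstein geodesics $(\nu_t)$ between measures of finite entropy satisfy $e^{-\Ent(\nu_t)}\ge M_N(e^{-\Ent(\nu_0)},e^{-\Ent(\nu_1)})$ \cite{EKS}.
\end{itemize}

Suppose that $X$ is $(L,N)$-regular, and that $\mu(I_t(A,B))\ge M_n(\mu(A),\mu(B))$ for all nonempty compact sets in a compact space $V$. Applying regularity to the measures of slices gives
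\begin{equation}\label{lossy}
\mu(I_t(A,B))\ge M_{n+N}\big(e^{-tH}\mu(A),e^{-H}\mu(B)\big),\qquad H=L(\diam X)^2,
\end{equation}
for nonempty compact $A,B\subset X\times V$. Null sets are allowed because $I_t(A,B)=\bigcap_{r>0}I_t(A_r,B_r)$.

Since $I_t(A,X)\subset A_{t\diam X}$, the inequality $\mu(I_t(A,X))\ge\mu(A)^{1-t}$ for all $t$ implies
\begin{equation}\label{diamexp}
\mu(A_r)\ge\mu(A)^{1-r/\diam X}\qquad(0<r<\diam X).
\end{equation}
Such a space is $(\diam X)^{-1}$-expanding. A space with $\mu^+(A)\ge\iota\mu(A)\log(1/\mu(A))$ for all sets of the form $A=B_r$ is $\iota$-expanding, as we see by integrating in $r$. If $X$ is $\iota$-expanding and $f\ge0$ is upper semicontinuous, then
\begin{equation}\label{funcexp}
\int\max_{d(x,x')\le r}f(x')^s\,d\mu(x)\ge\Big(\int f\,d\mu\Big)^s,\qquad s=\frac1{1+\iota r}.
\end{equation}
This follows from the reverse Minkowski inequality in $L^s$, applied to the function $\int_0^\infty1_{\{f\ge u\}_r}\,du$. By slicing, a product of $\iota$-expanding spaces is therefore $\iota$-expanding.

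Inequality \eqref{BM} is symmetric under $(A,B,t)\mapsto(B,A,1-t)$. \textit{From now until the end of Section 5 we assume $t\le1/2$.} We need two elementary lemmas.

\begin{lem}\label{means}
Let $a,b,n>0$ and $\Delta=\log(b/a)$.
\begin{enumerate}
\item We have $M_n(a,b)\ge M_\infty(a,b)\exp(\frac t{12}\min\{\Delta^2/n,|\Delta|\})$. If $|\Delta|\le n$, then $M_n(a,b)\le M_\infty(a,b)\exp(t\Delta^2/n)$.
\item If $0\le60G\le n$ and $N\ge60n$, then
\[
M_N(e^{tG}a,e^Gb)\le\begin{cases}M_n(a,b)&\text{if }\Delta^2\ge60Gn,\\ e^{5tG}M_\infty(a,b)&\text{if }\Delta^2\le60Gn.\end{cases}
\]
\end{enumerate}
\end{lem}
\begin{proof}
We have $\log(M_n/M_\infty)=n\varphi(\Delta/n)$, where $\varphi(u)=\log(1-t+te^u)-tu$. Part (1) follows from $\varphi(0)=\varphi'(0)=0$, $\varphi''(u)\ge t(1-t)e^{-|u|}$, and $\varphi(u)\le t(e^u-1-u)$.

If $|\Delta|\le n$, part (1) gives
\[
\log\frac{M_N(e^{tG}a,e^Gb)}{M_\infty(a,b)}\le2tG+\frac{2t(\Delta^2+G^2)}N\le3tG+\frac{t\Delta^2}{30n},
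\]
which proves (2) in this range. For $|\Delta|\ge n$, the derivative in $\Delta$ of $n\varphi(\Delta/n)-N\varphi((\Delta+(1-t)G)/N)$ has the sign of $\Delta$, by convexity of $\varphi$. So the first inequality extends from $|\Delta|=n$ to $|\Delta|\ge n$.
\end{proof}

\begin{lem}\label{split}
Let $A,B$ be compact sets in a space of diameter at most $D$. Let $\phi$ be a $1$-Lipschitz function and $\rho>0$. Then there are compact, possibly empty, sets $A'\subset A\cap\{\phi\le2\rho\}$ and $A''\subset A\cap\{\phi\ge\rho\}$ such that $J^r_t(A',B)\cap J_t^r(A'',B)=\emptyset$ for $r\le D$, and
\[
\mu(A)-\mu(A')-\mu(A'')\le\min\Big\{\frac{\mu(A)}2,\ \frac{8tD}\rho\,\mu(A\cap\{\phi\ge\rho\})\Big\}.
\]
\end{lem}
\begin{proof}
If $q=\lfloor\rho/(4tD)\rfloor\ge2$, divide $(\rho,2\rho)$ into $q$ open intervals of equal length. Remove from $A$ the lightest of their preimages under $\phi$. The two remaining parts are at distance at least $4tD$, while $J^r_t(E,B)\subset E_{tD}$ for every $E$. If $q<2$, then $8tD/\rho>1$. In this case keep the heavier of $A\cap\{\phi\le\rho\}$ and $A\cap\{\phi\ge\rho\}$, and let the other set be empty.
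\end{proof}

\section{The product construction}

\begin{thm}\label{product}
For every $\eta\in(0,1/10)$ there are $\delta\in(0,1/100)$, $k_0$, and compact geodesic spaces $V_k$, $k\ge k_0$, satisfying $\Sep(\delta k/2)$, with the following property. Let $X$ be a compact, $(L,N_0)$-regular, $\delta^{-1}$-expanding space satisfying $\Sep(K)$, where $K,N_0\le\delta k$. Assume that either
\begin{equation}\label{either}
L\le\delta k,\ \ \diam X\le\delta,\qquad\text{or}\qquad L\le k^{11/10},\ \ \diam X\le k^{-2/5}.
\end{equation}
Then $X\times V_k$ satisfies $\BM((1-4\eta)K,N)$ for every $N\ge k/\delta$.
\end{thm}

The point is that $K$ may have order $k$, while the expansion required of $X$ does not grow with $k$.

We fix the constants in the following order. Put
\[
\rho=1/100,\qquad c_0=\rho^2/16,\qquad\Lambda=22/\eta,
\]
and fix an integer $p\ge C\Lambda$, with $C$ as required in Lemma~\ref{near}. The positive constants $c_1,c_2$ and the generic constants $c_p,C_p$ depend only on $p$. Then $\delta$ is taken small in terms of $p$. Finally, the integer $k$ is taken large in terms of $p$ and $\delta$. In both cases of \eqref{either} we then have $\diam X\le\delta$ and $H:=L(\diam X)^2\le\delta k$.

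Let $S$ be the \textit{Riemannian} product of $pk$ copies of $k^{-1/2}S^3$, with normalized volume $\sigma$. It has dimension $3pk$, Ricci curvature $2k$, and diameter $\pi\sqrt p$. Let $T=(\R/\Z)^p$, with the $l_\infty$-metric. An element $\gamma$ of $\Gamma=(\Z/k\Z)^p$ acts on $T$ as the translation by $\gamma/k$. It acts on $S$ by multiplying the factor $S^3\subset\mathbb C^2$ with index $(i,l)$, $1\le i\le p$, $1\le l\le k$, by $\exp(2\pi\sqrt{-1}\,\gamma_il/k)$. If $\gamma_i\ne0$, then for all $y\in S$
\[
d(y,\gamma y)^2\ge\frac1k\sum_{l=1}^k\big|e^{2\pi\sqrt{-1}\,\gamma_il/k}-1\big|^2=2.
\]
We put
\[
F=(T\times S)/\Gamma,\qquad Q=S/\Gamma,
\]
with the quotient metrics and measures. Thus $F$ is a flat torus bundle over the Riemannian manifold $Q$. We identify sets and functions on these quotients with their $\Gamma$-invariant lifts.

Call a pair $y,y'\in S$ \textit{minimal} if $d(y,y')\le d(y,\gamma y')$ for all $\gamma$. Every pair with $d(y,y')\le1/2$ is minimal. For a minimal pair and $\gamma\ne0$ we have $d(y,\gamma y')\ge\sqrt2/2>\diam T$. Hence
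\begin{equation}\label{minimal}
d_F([s,y],[s',y'])=\max\{d(s,s'),d(y,y')\}\quad\text{if $y,y'$ is minimal.}
\end{equation}
Every minimal geodesic in $Q$ lifts to one that joins a minimal pair. We can therefore slice $F$ over $Q$ as if it were a product. By (a) on $Q$ and the Brunn--Minkowski inequality on $T$,
\begin{equation}\label{Fdim}
\mu(I_t(A,B))\ge M_{4pk}(\mu(A),\mu(B))\qquad(A,B\subset F\text{ nonempty compact}).
\end{equation}

Let $R=k^{-1/4}$ and $m=\lceil k^{1/4}\rceil$. Let $j$ be the largest integer with
\begin{equation}\label{j}
601j\le c_1k(R/20)^2,
\end{equation}
where $c_1\le1$ is the constant of Lemma~\ref{bundle}; that lemma concerns only $F$. Thus $j$ has order $\sqrt k$, and $2jm\le k^{3/4}$. Let $Y$ be the closed Euclidean ball of radius $R$ in $\R^j$, with density proportional to $\exp(-j|y|^2/(2R^2))$. It satisfies $\CD(j/R^2,\infty)$ and $\CD(0,2j)$. We define
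\[
V=V_k=Y^m\times F,\qquad W=X\times Y^m,\qquad Z=X\times V=W\times F.
\]
Then $\diam Z\le\pi\sqrt p$. By \eqref{lossy} and \eqref{Fdim},
\begin{equation}\label{Vdim}
\mu(I_t(A,B))\ge M_{5pk}(\mu(A),\mu(B))\qquad(A,B\subset V\text{ nonempty compact}).
\end{equation}

Along a geodesic in an $l_\infty$-product, only the fastest coordinate has to move geodesically. The circles of $T$ provide long geodesics, along which all other coordinates can spread out. The balls $Y$ compensate for the negative curvature of $X$ at small scales. The twisting by $\Gamma$ makes $F$ concentrated although its circles are long, as the next lemma shows.

\begin{lem}\label{sepZ}
$Z$ satisfies $\Sep(K/(1+\eta)^2)$, and $V$ satisfies $\Sep(\delta k/2)$.
\end{lem}
\begin{proof}
By (b), $Y^m\times S$ satisfies $\Sep(c_pk)$. Let $A,B\subset Z$ be disjoint compact sets of measures $e^{-\alpha},e^{-\beta}$. Then $u:=\sqrt\alpha+\sqrt\beta\ge\sqrt{\log2}$.

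Let $\zeta\in(0,1)$. Consider the points $x\in X$ such that, for some $s\in[0,1/k]^p$, the slice of $A$ over $(x,s)$ has measure at least $\zeta\mu(A)$ in $Y^m\times S$. The measure of this slice is $(1/k)$-periodic in each $s_i$, so these points form a set of measure at least $(1-\zeta)\mu(A)$. The same holds for $B$. Choosing closest points first in $X$ and then in $Y^m\times S$, we obtain
\[
d(A,B)\le\max\bigg\{\sqrt{\tfrac2K}\Big(u+2\sqrt{\log\tfrac1{1-\zeta}}\Big),\ \frac1k,\ \frac{C_p}{\sqrt k}\Big(u+2\sqrt{\log\tfrac1\zeta}\Big)\bigg\}.
\]
Take $\zeta$ small in terms of $\eta$, and then $\delta$ small. Since $K\le\delta k$, the maximum is at most $(1+\eta)\sqrt{2/K}\,u$. For the second assertion, let $X$ be a point and $K=\delta k$.
\end{proof}

The \textit{shadow} $\sh B\subset S$ of a set $B$ in $F$, or in a product with $F$, is the projection of its lift to $S$. We call the shadow \textit{small} if $\sigma(\sh B)\le e^{-c_0k}$, and \textit{large} otherwise. In Sections 4 and 5, $A$ and $B$ are compact sets of positive measure, and
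\[
a=\mu(A)=e^{-\alpha},\qquad b=\mu(B)=e^{-\beta}.
\]

\section{Sets with small shadow}

\begin{lem}\label{bundle}
There is $c_1\in(0,1]$ such that, if $A,B\subset F$, the shadow of $B$ is small, and $r\ge R/20$, then
\[
\mu(J^r_t(A,B))\ge\exp\big(c_1tk\min\{r,1/2\}^2\big)M_\infty(a,b).
\]
\end{lem}
\begin{proof}
We may assume $r\le1/2$. Apply Lemma~\ref{split} to $\phi([s,y])=d(y,\sh B)$, with $r/8$ in place of $\rho$. The measures $a',a''$ of the resulting sets satisfy $a'+a''\ge ae^{-C_pt/r}$. We claim that
\begin{equation}\label{part}
\mu(J^r_t(E,B))\ge e^{c_ptkr^2}M_\infty(\mu(E),b)\qquad\text{for }E=A',A''.
\end{equation}
Adding the two inequalities proves the lemma, because $v\mapsto v^{1-t}$ is subadditive and $kr^3\ge k^{1/4}/8000$ is large.

The images of $A''$ and $B$ in $Q$ are at distance at least $r/8$. Thus (b) on $Q$, applied to the measures of the $T$-slices, gives \eqref{part} for $A''$.

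We turn to $A'$, and may assume $a'>0$. Let $f,g,h$ be the functions on $Q$ given by the measures of the $T$-slices of $A'$, $B$, and $I_t(A',B)$. Let $\nu_t$ be the Wasserstein geodesic from $(f/a')\sigma$ to $(g/b)\sigma$, and put $D_t=\Ent(\nu_t)$. Since the shadow of $B$ is small, $D_1\ge c_0k$. Jensen's inequality gives
\[
\log\int h\,d\sigma\ge\int\log h\,d\nu_t-D_t\ge\log M_\infty(a',b)+(1-t)D_0+tD_1-D_t.
\]
If $D_0\le c_0k/2$, then \eqref{part} follows from (d) and Lemma~\ref{means}\,(1). Put $\tau=c_0/(8\diam S)$. If $b/a'\ge e^{\tau rk}$, then \eqref{part} follows from \eqref{Fdim} and Lemma~\ref{means}\,(1).

It remains to treat the case $D_0>c_0k/2$ and $b/a'<e^{\tau rk}$. Let $A^+$ be obtained by replacing each slice $(A')^s\subset S$, $s\in T$, by its $(tr/2)$-neighborhood. The lift of $\nu_0$ is a mixture of the uniform measures on these slices. By convexity of the entropy, the mean of $\log(1/\sigma((A')^s))$ with respect to $\sigma((A')^s)\,ds/a'$ is at least $D_0$. Hence \eqref{diamexp} and Jensen's inequality give
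\[
\mu(A^+)\ge a'\exp\Big(\frac{trD_0}{2\diam S}\Big)\ge a'e^{2\tau trk}.
\]
Fix $y\in\sh A^+$. Since $d(y,\sh B)\le r/4+tr/2\le r/2$, we can choose $(s',y')\in B$ with $d(y,y')\le r/2\le(1-t)r$. For each $(s,y)\in A^+$ there is $(s,y_0)\in A'$ with $d(y_0,y)\le tr/2$, and the pair $y_0,y'$ is minimal. By \eqref{minimal},
\[
I_t(s,s')\times\{y\}\subset J^r_t(A',B).
\]
So the slice of $J^r_t(A',B)$ over $y$ has at least $(1-t)^p$ times the measure of the slice of $A^+$. It follows that
\[
\mu(J_t^r(A',B))\ge(1-t)^pa'e^{2\tau trk}\ge e^{\tau trk-2pt}M_\infty(a',b),
\]
which gives \eqref{part}.
\end{proof}

The next lemma transfers a gain from the scale $R$ to all smaller scales.

\begin{lem}\label{ball}
Let $0\le r\le R$, and let $f,g,h\ge0$ be bounded Borel functions on $Y$. Suppose that, for all $z\in J^r_t(x,y)$,
\[
h(z)\ge f(x)^{1-t}g(y)^t\cdot\begin{cases}1&\text{if }|x-y|<R/20,\\ e^{600tj}&\text{if }|x-y|\ge R/20.\end{cases}
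\]
Then $\int h\ge e^{ctjr^2/R^2}M_\infty(\int f,\int g)$.
\end{lem}
\begin{proof}
The case $r=0$ is contained in (b). We may thus assume $R=1$, $r>0$, and $\int f=\int g=1$. Let $x,y$ be random points with laws $f\mu,g\mu$, and let $D_0,D_1$ be the entropies of these laws. For any coupling and any random point $z\in J_t^r(x,y)$, Jensen's inequality gives
\begin{equation}\label{var}
\log\int h\ge(1-t)D_0+tD_1-\Ent(z)+600tj\,\Prob(|x-y|\ge1/20),
\end{equation}
where $\Ent(z)$ is the entropy of the law of $z$. Put $w=(1-t)x+ty$ and $U=j|\cdot|^2/2$.

If $|D_0-D_1|\ge2j$, take the optimal coupling and $z=w$. By (d) and Lemma~\ref{means}\,(1), the right-hand side of \eqref{var} is at least $tj/6$.

Suppose that $|D_0-D_1|<2j$, and that $\Prob(|x-y|\ge1/20)\ge1/100$ for the independent coupling. Take this coupling and $z=w$. Conditioning on $y$ and using $U(w)\le U(x)+tj/2$, we get
\[
\Ent(w)\le D_0-j\log(1-t)+tj/2\le D_0+3tj.
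\]
So the right-hand side of \eqref{var} is at least $tj$.

In the remaining case there is $y_*$ with $\Prob(|x-y_*|\ge1/20)\le1/100$, and hence $\Prob(|y-y_*|\ge1/10)\le2/100$. Take the optimal coupling $y=\nabla\psi(x)$, with $\psi$ convex. Then
\begin{equation}\label{local}
\Prob(|w-y_*|\ge1/10)\le3/100.
\end{equation}
Since $x=((1-t)\mathrm{Id}+t\partial\psi)^{-1}(w)$, we can write $y-x=u(w)$, where $u$ is Lipschitz on $\R^j$ and $Du$ is symmetric with eigenvalues $\omega_i\in[-1/(1-t),1/t]$. The change of variables formula \cite{Mc} for $x=w-tu(w)$ and $y=w+(1-t)u(w)$ gives
\begin{align}
&(1-t)D_0+tD_1-\Ent(w)\notag\\
&\quad=\E\Big[\frac{t(1-t)j|u|^2}2-\sum_i\big((1-t)\log(1-t\omega_i)+t\log(1+(1-t)\omega_i)\big)\Big]\notag\\
&\quad\ge\frac{tjr^2}{64}\,\Prob(|u|>r/4)+ct\,\E\min\{\|Du\|^2,\|Du\|\}.\label{deficit}
\end{align}
Here $\|\cdot\|$ is the operator norm. We used $-\log(1-t\omega)\ge t\omega$ and $v-\log(1+v)\ge c\min\{v^2,|v|\}$.

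We now push $w$ away from $y_*$ wherever $|u|$ is small. Let $\Pi$ be the nearest point projection onto $Y$, and put $\xi(w)=\Pi(10(w-y_*))-w$. Then $|\xi|\le2$ on $Y$, the matrix $D\xi$ is symmetric with eigenvalues in $[-1,9]$, and $D\xi=9\,\mathrm{Id}$ where $|w-y_*|<1/10$. Let $\chi=\min\{1,(2-4|u|/r)_+\}$. With a small universal constant $s>0$, put
\[
\varepsilon=str^2,\qquad P=\varepsilon\chi\xi,\qquad z=w+P(w).
\]
By convexity, $z\in Y$ and $U(z)\le U(w)+\varepsilon\chi j/2$. If $z\ne w$, then $|x-y|\le r/2$ and $|z-w|\le tr/2$. Hence $z\in J^r_t(x,y)$.

We have $DP=\varepsilon\chi D\xi+\varepsilon\,\xi\otimes\nabla\chi$, and the rank one term has norm at most $8str\|Du\|\le8s$. Thus $\|DP\|\le1/2$ on $Y$, so $\mathrm{Id}+P$ is injective there, and
\begin{align*}
\log\det(\mathrm{Id}+DP)&\ge\operatorname{tr}DP-\|DP\|_{\rm HS}^2\\
&\ge\varepsilon\chi\operatorname{div}\xi-162\varepsilon^2j-16str\|Du\|.
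\end{align*}
Moreover, $\chi(\operatorname{div}\xi-j/2)\ge8j\chi-10j1_{\{|w-y_*|\ge1/10\}}$. Using \eqref{local}, we obtain
\begin{align*}
\Ent(w)-\Ent(z)&=\E\big[\log\det(\mathrm{Id}+DP)+U(w)-U(z)\big]\\
&\ge\varepsilon j\big(7-8\,\Prob(|u|>r/4)\big)-162\varepsilon^2j-16str\,\E\|Du\|.
\end{align*}
Add this to \eqref{deficit}. For small $s$ we have $8\varepsilon\le tr^2/64$, and $16strv-ct\min\{v^2,v\}\le Cs\varepsilon$ for all $v\ge0$. Therefore the right-hand side of \eqref{var} is at least $(7-Cs)\varepsilon j\ge stjr^2$.
\end{proof}

\begin{prop}\label{small}
There is a nondecreasing function $G$ with
\[
G(r)\ge c_pkr^2\quad(r\le\pi\sqrt p),\qquad G(r)\ge c_pk^{5/4}r^2\quad(r\le k^{-2/5}),
\]
such that $\mu(J^r_t(A,B))\ge e^{tG(r)}M_\infty(a,b)$ for all $r\ge0$, whenever $A,B\subset V$ and the shadow of $B$ is small.
\end{prop}
\begin{proof}
With the constant $c$ of Lemma~\ref{ball}, put
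\[
G_i(r)=\begin{cases}\min\{icjr^2/R^2,\ j\}&\text{if }r<R/20,\\ c_1k\min\{r,1/2\}^2&\text{if }r\ge R/20.\end{cases}
\]
These functions are nondecreasing by \eqref{j}, and $G=G_m$ has the stated lower bounds. We prove the inequality with $G_i$ on $Y^i\times F$ by induction. For $i=0$ it is \eqref{Fdim} together with Lemma~\ref{bundle}.

For the inductive step, let $f,g,h$ be the measures of the slices of $A$, $B$, and $J^r_t(A,B)$ over the new factor $Y$. The slices of $B$ have small shadows, so \eqref{slice} gives
\[
h(z)\ge\exp\big(tG_i(\max\{r,|x-y|\})\big)f(x)^{1-t}g(y)^t\qquad(z\in J_t^r(x,y)).
\]
If $r\ge R/20$, apply (b). If $r<R/20$, then $G_i(R/20)-G_i(r)\ge600j$ by \eqref{j}, and Lemma~\ref{ball} applies to $e^{-tG_i(r)}h$.
\end{proof}

\section{Sets with large shadow}

\noindent
Let $A,B\subset Z$, and assume that the shadow of $B$ is large. We work with lifts to $W\times T\times S$. Our aim is the following estimate.

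\begin{prop}\label{large}
There is $c_2>0$ such that
\[
\log\frac1{\mu(I_t(A,B))}\le\max\Big\{\frac\alpha{1+\Lambda t}+\frac{t(\alpha+\beta)}\Lambda,\ \ \alpha-\frac{c_2tk}2\Big\}.
\]
\end{prop}

Let $P\subset S$ be the projection of the part of $B$ with $T$-coordinate in the cell $[0,1/k]^p$. Then $\gamma P$ is the corresponding set for the cell translated by $\gamma/k$. Hence $\sigma(P)\ge\max\{b,k^{-p}e^{-c_0k}\}$. Put
\[
\phi(y)=\max_{\gamma\in\Gamma}d(y,\gamma P).
\]
This function is $\Gamma$-invariant and defines a $1$-Lipschitz function on $Z$. If $\phi(y)$ is small, then $B$ has points over every cell of $T$ whose $S$-coordinates are close to $y$.

Let $v=\rho\sqrt{2k}$, so that $\Phi(-v/2)\le\frac12e^{-4c_0k}\le\sigma(P)$. The ratio $(1-\Phi(u+v))/(1-\Phi(u))$ decreases in $u$, and is at most $e^{-4c_0k}$ at $u=-v/2$. Thus (c) and a union bound over $\Gamma$ give
\begin{equation}\label{exc}
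\sigma(\phi\ge\rho)\le e^{-3c_0k}(1-b).
\end{equation}

\begin{lem}\label{far}
If $A''\subset\{\phi\ge\rho\}$ is compact, then $\mu(I_t(A'',B))\ge e^{c_0tk}\mu(A'')$.
\end{lem}
\begin{proof}
By \eqref{lossy}, for a compact set $E$ and a point $x$ in $W\times T$,
\[
\mu(I_t(E,x))\ge(1-t)^{N_0+2jm+p}e^{-tH}\mu(E)\ge e^{-c_0tk}\mu(E).
\]
Let $f,h$ be the measures of the slices of $A''$ and $I_t(A'',B)$ over $Q$. By \eqref{minimal}, for $u>0$ the set $\{h\ge e^{-c_0tk}u\}$ contains the set $I_t(\{f\ge u\},\sh B)$ formed in $Q$. By (b) and \eqref{exc}, its measure is at least
\[
\sigma(f\ge u)^{1-t}e^{-c_0tk}\ge\sigma(f\ge u)\,e^{2c_0tk}.
\]
Integrate in $u$.
\end{proof}

For the rest of $A$ we use geodesics that run along one circle of $T$. The next lemma bounds the loss of measure in that circle.

\begin{lem}\label{circle}
Let $\Sigma\subset\R/\Z$ be a finite set that meets every closed arc of length $1/500$. For a compact set $E\subset\R/\Z$, put
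\[
E^*=\{x+tD\mid x\in E,\ 1/10\le D\le1/2,\ x+D\in\Sigma\}.
\]
Then $|E|\le(1+Ct)|E^*|$ and $1-|E^*|\le(1+Ct)(1-|E|)$.
\end{lem}
\begin{proof}
Choose lifts $s_l\in\R$, $l\in\Z$, of points of $\Sigma$ with $s_{l+100}=s_l+1$ and $|s_l-l/100|\le1/1000$. Fix a Lipschitz function $0\le\chi\le1$ that is supported in $[1/10,1/2]$ and equals $1$ on $[1/5,2/5]$. Put $u(x)=\sum_l\chi(s_l-x)$, so that $1\le u\le50$.

Choose $x$ uniformly, and then choose $l$ with probability $\chi(s_l-x)/u(x)$. The point $z=x+t(s_l-x)$ has the density
\[
w(z)=\frac1{1-t}\sum_l\chi\Big(\frac{s_l-z}{1-t}\Big)\Big/u\Big(z-\frac{t(s_l-z)}{1-t}\Big)
\]
on $\R/\Z$. Only the terms with $0\le s_l-z\le1/2$ contribute. So $w$ is Lipschitz in $t\in[0,1/2]$ with a universal constant, and $w=1$ at $t=0$. Also $w\ge1/50$, since $\chi=1$ in at least one term. Hence $(1+Ct)^{-1}\le w\le1+Ct$. Since $x\in E$ implies $z\in E^*$, we have $|E|\le\int_{E^*}w$ and $1-|E|\ge\int_{(E^*)^c}w$.
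\end{proof}

\begin{lem}\label{near}
There is $c_2\in(0,c_0]$ such that every compact set $A'\subset\{\phi\le2\rho\}$ satisfies
\[
\mu(I_t(A',B))\ge\Psi(\mu(A')),\qquad\Psi(v):=\min\{v^{1/(1+\Lambda t)},\ e^{c_2tk}v\}.
\]
\end{lem}
\begin{proof}
Put $I=I_t(A',B)$ and $a'=\mu(A')$; we may assume $a'>0$. For $1\le i\le p$, let $E_i$ be the set of points within distance $t\rho$ of a point of $A'$ that has the same $i$-th torus coordinate $s_i$.

\textit{Step 1: $I$ is almost as large as $E_i$.} Fix all coordinates except $s_i$, and suppose that the resulting circle meets $E_i$. Then $\phi\le3\rho$ on this circle. Also $\diam W\le\rho$. Hence, for every arc $[l/k,(l+1)/k]$, there is a point of $B$ with $s_i$ in this arc and all other coordinates within $3\rho$ of the fixed ones. Let $\Sigma$ be the set of $s_i$-coordinates of these $k$ points.

Take a point of $E_i$ on the circle, with $s_i=x$, and a point of $A'$ as in the definition of $E_i$. Suppose that $x+D\in\Sigma$ with $1/10\le D\le1/2$. The point of $A'$ and the corresponding point of $B$ differ by at most $4\rho$ in the other coordinates. By \eqref{minimal}, their distance in $Z$ is $D$. Since $t\rho\le tD$ and $3\rho\le(1-t)D$, the point $x+tD$ of our circle belongs to $I$. Applying Lemma~\ref{circle} and integrating over all circles, we get
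\begin{equation}\label{shift}
\mu(E_i)\le(1+Ct)\mu(I),\qquad1-\mu(I)\le(1+Ct)(1-\mu(E_i)).
\end{equation}
Use the second inequality if $1-\mu(E_i)$ is less than a small universal constant, and the first one otherwise. With a larger $C$, this gives
\begin{equation}\label{shift2}
\mu(I)\ge\mu(E_i)^{1+Ct}.
\end{equation}

\textit{Step 2: some $E_i$ is larger than $A'$.} Let $f$ be the function on $W\times T$ given by the measures of the $S$-slices of $A'$. It is $(1/k)$-periodic in each $s_i$, so we regard it as a function on $W\times(\R/k^{-1}\Z)^p$. All factors of this product are $(p/\rho)$-expanding. For $X$ this holds by hypothesis, as $\delta$ is small. For the other factors it follows from \eqref{diamexp}.

Let $\vartheta\in[1/(1+pt),1)$. Suppose that $0\le\tilde f\le f$ is upper semicontinuous, and that the $t\rho$-neighborhood of each $S$-slice has measure at least $\tilde f^{\vartheta}$. Put $\tilde a=\int\tilde f$, and let $g_i(s_i)$ be the $i$-th marginal density of $\tilde f/\tilde a$. By \eqref{funcexp} in the variables other than $s_i$, and by Jensen's inequality,
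\[
\mu(E_i)\ge\int(\tilde ag_i)^\vartheta\ge\tilde a^\vartheta e^{-(1-\vartheta)\Ent(g_i)}.
\]
Entropy relative to a product measure is superadditive, so $\sum_i\Ent(g_i)\le\Ent(\tilde f/\tilde a)\le\log(1/\tilde a)$. Thus, for some $i$,
\begin{equation}\label{grow}
\mu(E_i)\ge\tilde a^{\vartheta+(1-\vartheta)/p}.
\end{equation}

The function $q=-\log\Phi$ satisfies $-q'\ge cq/\sqrt{1+q}$. By (c), there is therefore $\tau>0$, depending only on $p$, such that
\begin{equation}\label{Sexp}
\sigma(E_{t\rho})\ge\sigma(E)^{1/(1+pt)}\qquad\text{if }E\subset S,\ \sigma(E)\ge e^{-2\tau k}.
\end{equation}

Suppose first that $a'\ge e^{-\tau k}$. Put $\tilde f=f$ where $f\ge e^{-2\tau k}$, and $\tilde f=f^{1+pt}$ elsewhere. By \eqref{Sexp} we may take $\vartheta=1/(1+pt)$. The set $\{f<1/2\}$ has measure at most $2(1-a')$, so for large $k$
\[
a'-\tilde a\le pt\cdot2\tau ke^{-2\tau k}\cdot2(1-a')\le\tfrac t2\,a'(1-a').
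\]
Hence $\tilde a\ge(a')^{1+t}$. By \eqref{shift2} and \eqref{grow},
\[
\log\frac1{\mu(I)}\le\frac{(1+Ct)(1+t)^2}{1+pt}\log\frac1{a'}\le\frac1{1+\Lambda t}\log\frac1{a'}.
\]
The last inequality holds when $p/\Lambda$ exceeds a universal constant, which is how we chose $p$.

Suppose next that $a'<e^{-\tau k}$. By \eqref{diamexp} we may take $\tilde f=f$ and $\vartheta=1/(1+t\rho/\diam S)$. Then \eqref{shift} and \eqref{grow} give $\mu(I)\ge a'\exp(c_p\tau tk-Ct)\ge e^{c_2tk}a'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{large}]
Split $A$ by Lemma~\ref{split}, and write $\mu(A')+\mu(A'')=e^{-\alpha-x}$. The function $\Psi$ is concave and vanishes at $0$, so it is subadditive. Lemmas~\ref{far} and~\ref{near} therefore give $\mu(I_t(A,B))\ge\Psi(e^{-\alpha-x})$. By \eqref{exc} and $1-b\le\beta$,
\[
0\le x\le C_pt\min\{1,e^{\alpha-3c_0k}\beta\}.
\]
Thus $x\le c_2tk/2$. Moreover, $x\le t\beta/\Lambda$ if $\alpha\le c_0k$, and $x\le t\alpha/\Lambda$ if $\alpha>c_0k$. The proposition follows.
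\end{proof}

\begin{proof}[Proof of Theorem~\ref{product}]
Put $K'=(1-4\eta)K$ and $\theta=d(A,B)$. By inner regularity and by passing to neighborhoods, it suffices to prove \eqref{BM} for compact sets of positive measure. We have $K'\theta^2\le C_p\delta k$ and $N\ge k/\delta$, so \eqref{kappaup} holds with $K'$ in place of $K$. Denote the right-hand side of \eqref{BM} by $\mathcal M$.

\textit{Small shadow.} Let $f,g,h$ be the measures of the slices over $X$ of $A$, $B$, and $I_t(A,B)=J_t^\theta(A,B)$. Let $z\in I_t(x,y)$ with $f(x)g(y)>0$, and put $d=d(x,y)$. By \eqref{slice}, \eqref{Vdim}, and Proposition~\ref{small},
\[
h(z)\ge\max\big\{M_{5pk}(f(x),g(y)),\ e^{tG(\max\{\theta,d\})}M_\infty(f(x),g(y))\big\}.
\]
Put $G'=Ld^2+K'\theta^2\le C_p\delta k$. In both cases of \eqref{either}, the lower bounds for $G$ give $G(\max\{\theta,d\})\ge5G'$. By Lemma~\ref{means}\,(2),
\[
h(z)\ge M_{N-N_0}\big(e^{tG'}f(x),e^{G'}g(y)\big).
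\]
Regularity of $X$ now yields $\mu(I_t(A,B))\ge M_N(e^{tK'\theta^2}a,e^{K'\theta^2}b)\ge\mathcal M$.

\textit{Large shadow.} By \eqref{lossy} and \eqref{Vdim},
\[
\mu(I_t(A,B))\ge M_{6pk}(e^{-tH}a,e^{-H}b).
\]
Apply Lemma~\ref{means}\,(2) to the numbers $e^{-tH}a$ and $e^{-H}b$, with $H+K'\theta^2\le C_p\delta k$ in place of $G$. Either \eqref{BM} follows, or $|\alpha-\beta|\le C_p\sqrt\delta\,k$. Assume the latter, and put $\Delta=\alpha-\beta+\kappa_1-\kappa_0$. Then $|\Delta|\le C_p\sqrt\delta\,k$, and Lemma~\ref{means}\,(1) gives
\begin{equation}\label{target}
-\log\mathcal M\ge(1-t)\alpha+t\beta-\bar\kappa-t\Delta^2/N.
\end{equation}
We show that this is at least as large as both terms of the maximum in Proposition~\ref{large}.

First, the right-hand side of \eqref{target} is at least $\alpha-C_p\sqrt\delta\,tk\ge\alpha-c_2tk/2$.

Second, Lemma~\ref{sepZ}, \eqref{kappaup}, and $(1+\eta)^3(1-4\eta)\le1-\eta$ give
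\[
\bar\kappa\le(1-\eta)t(1-t)(\sqrt\alpha+\sqrt\beta)^2,\qquad|\Delta|\le C(\alpha+\beta).
\]
Combining the two bounds for $|\Delta|$, we get $\Delta^2/N\le(\alpha+\beta)/\Lambda$. Hence
\begin{align*}
-\log\mathcal M-\frac{t(\alpha+\beta)}\Lambda
&\ge\big((1-t)\sqrt\alpha-t\sqrt\beta\big)^2+\Big(\frac\eta2-\frac2\Lambda\Big)t(\alpha+\beta)\\
&\ge\min_{v\in\R}\Big\{\big((1-t)\sqrt\alpha-tv\big)^2+\frac\eta4tv^2\Big\}\\
&=\frac{(1-t)^2\alpha}{1+4t/\eta}\ge\frac\alpha{1+\Lambda t}.
\end{align*}
The last step uses $(1-t)^{-2}\le1+6t$ and $\Lambda=22/\eta$. Proposition~\ref{large} now gives $\mu(I_t(A,B))\ge\mathcal M$.
\end{proof}

\section{Spectral gap}

\noindent
On every metric measure space we have the co-area inequality $\int|\nabla f|\,d\mu\ge\int\mu^+(f>s)\,ds$ \cite{BH}. We also have the standard relations $h^2/4\le\lambda$ and $\lambda_{\rm LS}\le\lambda$; see \cite{BH,Le}.

\begin{proof}[Proof of Theorem~\ref{main}]
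(1) We have $\diam X\le\pi$ by \cite[Lemma 3.1]{W}. Thus \eqref{diamexp} gives
\[
\mu^+(A)\ge\pi^{-1}\mu(A)\log(1/\mu(A))=\pi^{-1}\Ent(1_A).
\]
Hence $h\ge(\log2)/\pi$ and $\lambda\ge c$. The functional $\Ent$ is convex and homogeneous, so the co-area inequality gives $\Ent(g)\le\pi\int|\nabla g|\,d\mu$ for Lipschitz $g\ge0$. Apply this to $g=(f-\int f)^2$, and use Rothaus' inequality $\Ent(f^2)\le\Ent(g)+2\Var(f)$ \cite{Ro}. We get
\[
\Ent(f^2)\le\big(2\pi\lambda^{-1/2}+2\lambda^{-1}\big)\int|\nabla f|^2d\mu.
\]

(2) It suffices to bound $\lambda$. For bounded $n$ we take $[0,\pi]$ with density proportional to $\sin^{n-1}$, which satisfies $\CD(n-1,n)$ and has $\lambda=n$. For large $n$ we use Theorem~\ref{product} with $\eta=1/20$ and $k=\lfloor\delta n\rfloor$. Now $\delta$ is a universal constant.

Put $\tau=\delta\sqrt k/5$ and $w(y)=\tau^{\cos^2(y/2)}$. Let $X_0$ be the torus $(\R/2\pi\Z)^2$ with the Riemannian metric $w(y)^2dx^2+dy^2$ and the probability measure proportional to $w(y)^3\,dx\,dy$. Most of the measure lies near the long circle $y=0$, while the short circle $y=\pi$ ensures that $\diam X_0\le3\pi$.

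The Gauss curvature $-w''/w$, the squared gradient of $\log w$, and the Hessian of $\log w$ are all $O(\log^2\tau)$. Thus $X_0$ satisfies $\CD(-C\log^2\tau,3)$. For $q=1,3$, the integral $\int w^q\,dy$ is comparable to $\tau^q(\log\tau)^{-1/2}$. The test function $\cos x$ therefore gives
\[
\lambda(X_0)\le\frac{\int w\,dy}{\int w^3\,dy}\le\frac C{\tau^2}.
\]

We claim that $X_0$ is $1/(5\tau)$-expanding. Consider the $y$-circle with density proportional to $w^3$. This density is at least $1/(2\pi\tau^3)$ and decreases in $|y|\in[0,\pi]$. Take a finite union of arcs, of measure $v\in(0,1)$ and boundary measure $P$. The set or its complement lies where the density is at most its largest value on the boundary. Hence $\min\{v,1-v\}\le2\pi P$, and also $\tau^{-3}\le2\pi P$. Treating the cases $v\ge\tau^{-3}$ and $v<\tau^{-3}$ separately, we get $v\log(1/v)\le6\pi P\log\tau$. So this circle is $1/(6\pi\log\tau)$-expanding. The uniform circle of length $2\pi\tau$ is $1/(\pi\tau)$-expanding, and for large $\tau$ so is the product of the two circles. The natural map from this product to $X_0$ is $\sqrt2$-Lipschitz and preserves measure, which proves the claim.

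Put $X=k^{-1/2}X_0$. This space is $\delta^{-1}$-expanding and $(Ck\log^2k,3)$-regular. Its diameter is at most $3\pi/\sqrt k\le\sqrt{2\log2/(\delta k)}$, so it satisfies $\Sep(\delta k)$. The second case of \eqref{either} holds. By Theorem~\ref{product}, $X\times V_k$ satisfies $\BM(K',n)$ with $K'=4\delta k/5$. Testing with functions on $X$ gives $\lambda(X\times V_k)\le Ck/\tau^2\le C$. The space
\[
Z_n=\sqrt{K'/(n-1)}\,(X\times V_k)
\]
satisfies $\BM(n-1,n)$. Since $(n-1)/K'$ is bounded, so is $\lambda(Z_n)$.
\end{proof}

\section{Concentration limits}

\noindent
We use three facts from \cite{G,Sh}. Convergence in the box distance, and in particular weak convergence of measures on a fixed space, implies concentration. If $X_i$ concentrates to $X$, then the law of each $1$-Lipschitz function on $X$ is a weak limit of laws of $1$-Lipschitz functions on $X_i$. If $(V_i)$ is a L\'evy family, then $X\times V_i$ concentrates to $X$; see also \cite[Corollary 1.3]{K}. Spaces satisfying $\Sep(K_i)$ with $K_i\to\infty$ form a L\'evy family.

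\begin{lem}\label{approx}
Let $X$ satisfy $\Sep(1)$, and let $\eta\in(0,1)$. There is a compact geodesic space $X'$ within box distance $\eta$ of $X$ that satisfies $\Sep(1-\eta)$, and is $(L,N_0)$-regular and $\iota$-expanding for some $L,N_0,\iota>0$.
\end{lem}
\begin{proof}
Let $(x_i)$ be dense in $X$, and let $\nu$ be the image of $\mu$ under the $1$-Lipschitz map
\[
x\mapsto(\min\{d(x,x_i),q\})_{i\le q}\in(\R^q,l_\infty).
\]
Then $\nu$ satisfies $\Sep(1)$. As $q\to\infty$, the pulled back distances converge to $d$ uniformly on compact sets. We can thus fix $q$ so that the box distance from $(\operatorname{supp}\nu,\nu)$ to $X$ is less than $\eta/2$.

Let $X'$ be the cube $[-1,q+1]^q$ with the $l_\infty$-metric and the measure $(1-\varepsilon)\nu*\chi_\varepsilon+\varepsilon\nu_0$. Here $\chi_\varepsilon$ is a smooth probability density supported in $[-\varepsilon,\varepsilon]^q$, and $\nu_0$ is the uniform measure on the cube. For small $\varepsilon$, the box distance from $X'$ to $X$ is less than $\eta$.

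Let $A,B\subset X'$ be disjoint sets of measures $e^{-\alpha},e^{-\beta}$. If one of them has measure at most $\sqrt\varepsilon$, then $\sqrt\alpha+\sqrt\beta\ge\diam X'$ for small $\varepsilon$. Otherwise $\nu(A_\varepsilon)\ge(1-\sqrt\varepsilon)e^{-\alpha}$, and likewise for $B$. Then
\[
d(A,B)\le\sqrt2(\sqrt\alpha+\sqrt\beta)+C\varepsilon^{1/4}.
\]
Since $\sqrt\alpha+\sqrt\beta\ge\sqrt{\log2}$, we obtain $\Sep(1-\eta)$ for small $\varepsilon$.

The density of $X'$ is smooth and positive. With the Euclidean metric, the cube thus satisfies $\CD(-L',q+1)$ for some $L'>0$. Euclidean segments are $l_\infty$-geodesics, so $X'$ is $(qL',q+1)$-regular by (a).

Finally, \eqref{diamexp} gives $\nu_0^+(A)\ge v\log(1/v)/(q+2)$ with $v=\nu_0(A)$. The function $v\log(1/v)$ is comparable to $v(1-v)\log(e/v)$. So this inequality persists, with another constant, when the measure is multiplied by a density bounded above and away from zero. Hence $X'$ is $\iota$-expanding for some $\iota>0$.
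\end{proof}

\begin{proof}[Proof of Theorem~\ref{limits}]
Clearly (2) implies (3).

Assume (3). The spaces $\sqrt{n_i-1}\,Z_i$ satisfy $\Sep(1)$ by Lemma~\ref{easy}. Let $A,B\subset X$ have positive measure and distance $\theta>0$. Choose $1$-Lipschitz functions $f_i$ on these spaces whose laws converge to that of $d(\cdot,A)$. For $\varepsilon>0$, the sets $\{f_i<\varepsilon\}$ and $\{f_i>\theta-\varepsilon\}$ are at distance at least $\theta-2\varepsilon$. The lower limits of their measures are at least $\mu(A)$ and $\mu(B)$. Letting $i\to\infty$ and then $\varepsilon\to0$ gives (1).

Assume (1). Fix $\eta\in(0,1/10)$, take $X'$ from Lemma~\ref{approx} and $\delta$ from Theorem~\ref{product}, and put $k=\lfloor\delta n\rfloor$. The space $k^{-1/4}X'$ is $(L\sqrt k,N_0)$-regular and $\iota k^{1/4}$-expanding, and it satisfies $\Sep((1-\eta)\sqrt k)$. For large $n$ it therefore satisfies the hypotheses of Theorem~\ref{product}, with the first case of \eqref{either}. Put $s=\sqrt{1-5\eta}$. After rescaling, we find that
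\[
sX'\times sk^{1/4}V_k
\]
satisfies $\BM(1,n)$. The second factor satisfies $\Sep(\delta\sqrt k/2)$, so these products concentrate to $sX'$ as $n\to\infty$.

As $\eta\to0$, the spaces $sX'$ converge to $X$ in the box distance. A diagonal choice gives compact geodesic spaces that satisfy $\BM(1,n)$, $n=2,3,\dots$, and concentrate to $X$. Dividing their metrics by $\sqrt{n-1}$ proves (2).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ba}
K. Bacher, On Borell--Brascamp--Lieb inequalities on metric measure spaces, Potential Anal. {\bf 33} (2010), 1--15.
\bibitem{BL}
D. Bakry and M. Ledoux, L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, Invent. Math. {\bf 123} (1996), 259--281.
\bibitem{BH}
S. G. Bobkov and C. Houdr\'e, Isoperimetric constants for product probability measures, Ann. Probab. {\bf 25} (1997), 184--205.
\bibitem{B}
M. Bonnefont, A discrete version and stability of Brunn Minkowski inequality, arXiv:0710.4875.
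\bibitem{CM}
F. Cavalletti and A. Mondino, Sharp and rigid isoperimetric inequalities in metric-measure spaces with lower Ricci curvature bounds, Invent. Math. {\bf 208} (2017), 803--849.
\bibitem{CS}
F. Cavalletti and F. Santarcangelo, Isoperimetric inequality under measure-contraction property, arXiv:1810.11289.
\bibitem{CMS}
D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschl\"ager, A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb, Invent. Math. {\bf 146} (2001), 219--257.
\bibitem{CMS2}
D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschl\"ager, Pr\'ekopa--Leindler type inequalities on Riemannian manifolds, Jacobi fields, and optimal transport, Ann. Fac. Sci. Toulouse Math. {\bf 15} (2006), 613--635.
\bibitem{EKS}
M. Erbar, K. Kuwada, and K.-T. Sturm, On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces, Invent. Math. {\bf 201} (2015), 993--1071.
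\bibitem{FS}
K. Funano and T. Shioya, Concentration, Ricci curvature, and eigenvalues of Laplacian, Geom. Funct. Anal. {\bf 23} (2013), 888--936.
\bibitem{G}
M. Gromov, \textit{Metric structures for Riemannian and non-Riemannian spaces}, Birkh\"auser, Boston, MA (2007).
\bibitem{K}
D. Kazukawa, Concentration of product spaces, arXiv:1909.11910.
\bibitem{Le}
M. Ledoux, \textit{The concentration of measure phenomenon}, Mathematical Surveys and Monographs {\bf 89}, American Mathematical Society, Providence, RI (2001).
\bibitem{LV}
J. Lott and C. Villani, Ricci curvature for metric-measure spaces via optimal transport, Ann. of Math. {\bf 169} (2009), 903--991.
\bibitem{LV2}
J. Lott and C. Villani, Weak curvature conditions and functional inequalities, J. Funct. Anal. {\bf 245} (2007), 311--333.
\bibitem{MPR1}
M. Magnabosco, L. Portinale, and T. Rossi, The Brunn--Minkowski inequality implies the CD condition in weighted Riemannian manifolds, arXiv:2209.13424.
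\bibitem{MPR2}
M. Magnabosco, L. Portinale, and T. Rossi, The strong Brunn--Minkowski inequality and its equivalence with the CD condition, arXiv:2210.01494.
\bibitem{Ma}
K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, Ann. Probab. {\bf 24} (1996), 857--866.
\bibitem{Mau}
B. Maurey, Some deviation inequalities, Geom. Funct. Anal. {\bf 1} (1991), 188--197.
\bibitem{Mc}
R. J. McCann, A convexity principle for interacting gases, Adv. Math. {\bf 128} (1997), 153--179.
\bibitem{Mi}
E. Milman, Isoperimetric and concentration inequalities: equivalence under curvature lower bound, Duke Math. J. {\bf 154} (2010), 207--239.
\bibitem{OV}
Y. Ollivier and C. Villani, A curved Brunn--Minkowski inequality on the discrete hypercube, arXiv:1011.4779.
\bibitem{R}
T. Rajala, Failure of the local-to-global property for $CD(K,N)$ spaces, Ann. Sc. Norm. Super. Pisa Cl. Sci. {\bf 15} (2016), 45--68.
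\bibitem{Ro}
O. S. Rothaus, Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities, J. Funct. Anal. {\bf 64} (1985), 296--313.
\bibitem{Sh}
T. Shioya, \textit{Metric measure geometry}, IRMA Lectures in Mathematics and Theoretical Physics {\bf 25}, European Mathematical Society, Z\"urich (2016).
\bibitem{St}
K.-T. Sturm, On the geometry of metric measure spaces II, Acta Math. {\bf 196} (2006), 133--177.
\bibitem{W}
M. Watanabe, Concentration of measure via approximated Brunn--Minkowski inequalities, arXiv:0805.0902.
\end{thebibliography}

\end{document}
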